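# The Price of Latent Factors: Sparse Weak Factor Models as Gaussian Sequence Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much information about the loadings is lost when the factors of a high-dimensional factor model are latent. With Gaussian errors of known covariance, a sparsity-induced weak factor model is asymptotically equivalent, in Le Cam's sense, to a Gaussian sequence model in which a factor of strength $\lambda$ has lost the fraction $1/(1+\lambda)$ of its sample. The strengths may diverge arbitrarily slowly and at unrelated rates, and $T\gg\log^2N$ periods suffice. The loss is negligible for every decision problem if and only if the weakest factor loads on far more than $\log N$ series. For loadings spread over $s$ series, the exact threshold is $\lambda\gg\{s\log(eN/s)\}^{1/2}$, which is $\sqrt N$ without sparsity. We also locate, up to a logarithm, the boundary below which both descriptions fail. When the errors have unknown sparse cross-sectional correlation, we construct a loading estimator whose entire joint law converges in total variation to that of the infeasible regression on the true factors.

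**Keywords.** Approximate factor models, Asymptotic equivalence, Debiasing, Global inference, Sparse principal components.

## 1 Introduction

Empirical factor analysis replaces the latent factors by estimates and then proceeds as in a regression. Bai (2003) justified this practice for one loading at a time when the factors are strong. Uematsu and Yamagata (2021), hereafter UY, asked for inference on the whole loading matrix when the factors are weak because the loadings are sparse. This paper identifies the statistical experiment in which such inference takes place.

### 1.1 Sparsity-induced weak factor models

Let $x_t=Bf_t+e_t\in\mathbb R^N$ for $t=1,\dots,T$. In the *sparsity-induced weak factor (sWF) model* of UY, the $k$th of $r$ factors affects $N_k=\lfloor N^{\alpha_k}\rfloor$ series. UY debias a sparse estimator, bound the largest entry of the remainder, and use the bound to control the false discovery rate (FDR). Their rate condition requires $\alpha_r>3\alpha_1/4$.

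UY also point out that a factor can be weak because it affects many series thinly, and they regard sparsity as a hypothesis to be tested. Two questions follow. Can a weak factor be treated as observed for *every* inferential purpose? Does the answer depend on why the factor is weak?

### 1.2 Existing inferential theory

Asymptotic normality of principal components under weak factors has since been studied by Bai and Ng (2023), Jiang et al. (2023), Choi and Yuan (2024), and Fan et al. (2024). Janková and van de Geer (2021) debias sparse principal components. For strong factors, Zhang et al. (2026) approximate the law of the largest estimation error.

These results concern a few coordinates or a maximum, and they do not determine the joint law. For instance, independent remainders of variance $1/\lambda$ are negligible entry by entry, yet they invalidate a test based on a sum of $N$ squares when $\lambda\lesssim\sqrt N$.

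In sparse principal component analysis, Birnbaum et al. (2013) and Cai et al. (2013) show that minimax *rates* resemble those for normal means with sample size $T\lambda^2/(1+\lambda)$. Cai et al. reduce the problem to a regression by means of a preliminary estimator, and our construction starts from that idea. Their reduction runs in one direction and gives up a constant fraction of the signal. Bresler and Harbuzova (2025) give total variation reductions to a different target, the spiked Wigner matrix, in order to transfer computational hardness.

### 1.3 Toward equivalence of experiments

For experiments $\mathcal P=(P_\theta)$ and $\mathcal Q=(Q_\theta)$, the *deficiency* is

$$\delta(\mathcal P,\mathcal Q)=\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{\rm TV},$$

where $K$ ranges over randomized transformations of the data. The experiments are *asymptotically equivalent*, written $\mathcal P\simeq\mathcal Q$, if both deficiencies tend to zero (Le Cam, 1986). Every procedure in one experiment then has a counterpart in the other with the same risk up to $o(1)$, uniformly over parameters and over losses with values in $[0,1]$. This covers FDR, power, size, and coverage at once. Brown and Low (1996) and Nussbaum (1996) proved the classical results of this kind in nonparametric estimation.

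### 1.4 Contributions

We prove four results.

1. The latent factor model is equivalent to an explicit attenuated Gaussian sequence model, at arbitrary diverging strengths (Theorem 1).
2. The same holds for one factor of known bounded strength, which is the standard model of sparse principal components (Theorem 2).
3. We find exactly when the attenuation can be ignored and, up to a logarithm, when both descriptions break down (Theorem 3 and Corollary 1).
4. Under unknown sparse error correlation, a corrected debiased estimator has the joint law of the infeasible regression, for all $\alpha_1\ge\dots\ge\alpha_r>0$ and every polynomial relation between $N$ and $T$ (Theorem 4).

To our knowledge, none of these was previously known. The passage from local to global equivalence adapts the sample splitting of Nussbaum (1996). The threshold in Corollary 1 corresponds to the one that Axelrod et al. (2022) found for enlarging a sample from a sparse Gaussian mean. Our first lower bound uses Gaussian isoperimetry for decoding, as in Tillich and Zémor (2004).

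The errors are Gaussian and serially independent throughout, and $r$ is known. No result of UY is used in the proofs.

### 1.5 Notational remarks and organization

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\max}$ for the spectral, Frobenius, and entrywise maximum norms, and $\sigma_{\min}$ for the smallest singular value. The sine of the largest principal angle between two column spaces is $\sin(\cdot,\cdot)$. A Haar matrix is uniformly distributed among matrices of its size with orthonormal columns. The standard normal distribution function is $\Phi$.

For random elements, $V\approx V^*$ means that the total variation distance between their laws tends to zero. All limits are uniform in the parameters as $N,T,\lambda\to\infty$. Constants depend only on $r$ and a fixed $M\ge 8r$.

Section 2 defines the experiments, Section 3 gives the transformation, Section 4 states the theory, and Section 5 concludes. The Supplementary Material contains all proofs.

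## 2 Sparsity-Induced Weak Factor Models

The $T\times N$ panel is

$$X=FB'+E,\qquad F'F=TI_r. \tag{1}$$

The rows of $E$ are i.i.d. $N(0,\Sigma)$ and independent of $F$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

Let $\mathcal X$ be the experiment of observing $X$ when $F/\sqrt T$ is Haar. Multiplying $X$ by a $T\times T$ Haar matrix produces this experiment from any $F$ in (1). Our transformation begins with that step, so it needs no assumption on the factor dynamics.

Define

$$\Psi=\{I_r+(B'\Sigma^{-1}B)^{-1}\}^{-1/2},\qquad Y=\sqrt T\,B\Psi^\gamma+Z,\quad \gamma\in\{0,1\}, \tag{2}$$

where the $r$ columns of $Z$ are i.i.d. $N(0,\Sigma)$. Let $\mathcal G_\gamma$ be the experiment of observing $Y$ up to rotation. This means observing $YY'$, or equivalently $YO$ for an independent $r\times r$ Haar matrix $O$.

For $\gamma=0$, $Y$ is distributed as $X'F/\sqrt T$. Thus $\mathcal G_0$ is the regression run by an analyst who observes the factors in unknown coordinates.

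We call $\mathcal G_1$ the *attenuated sequence model*. If $\Sigma=I$ and $B'B={\rm diag}(\lambda_1,\dots,\lambda_r)$, its entries before rotation are

$$y_{ik}=\sqrt{\frac{T\lambda_k}{1+\lambda_k}}\;b_{ik}+z_{ik},\qquad z_{ik}\ \text{i.i.d. }N(0,1).$$

## 3 Inferential Methodology

A *pilot* is a preliminary estimator $(\widehat B,\widehat\Sigma)$ computed from the Gram matrix of a panel, with $\widehat\Sigma=\Sigma$ when $\Sigma$ is known. Lemma 4 constructs the pilots that we use.

### 3.1 Correcting the debiased estimator

Take a block $X$ of $n$ rows and a pilot independent of it. Replace $X$ by $X\widehat\Sigma^{-1/2}$. Let $w$ be an orthonormal basis for the columns of $\widehat\Sigma^{-1/2}\widehat B$, and let $\widehat U$ be one for the columns of $Xw$. Define

$$\widehat G=w'X'\widehat U,\qquad \widetilde G_\gamma=\widehat G\{I-n(\widehat G'\widehat G)^{-1}\}^{(1+\gamma)/2},\qquad \widetilde Y=X'\widehat U+w(\widetilde G_\gamma-\widehat G). \tag{3}$$

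The first term of $\widetilde Y$ has the form of the debiased estimator of UY, which equals $X'\widehat F/T$. The second term corrects it in the $r$ directions that were used to estimate the factors.

Let $\widehat U_\perp$ be a uniformly random orthonormal basis for the complement of $\widehat U$, and put $\widehat E=\widehat U_\perp'X$. For $m\le n-r$, the *completed residuals* $\check E$ are the first $m$ rows of $\widehat E$ plus $\zeta w'$, where $\zeta$ is a simulated $m\times r$ standard Gaussian matrix. Finally, undo the whitening in $\widetilde Y$ and $\check E$.

### 3.2 Transforming the whole panel

Discarding the data used for the pilot would lose information. The following procedure uses every observation.

**Procedure 1.**

1. Multiply $X$ by a $T\times T$ Haar matrix. Split the rows as evenly as possible into blocks $X_1,X_2,X_3$ of sizes $n_j$.

2. Compute a pilot from $X_1$, and use it in (3) to obtain $\widetilde Y_2$ and $\widetilde Y_3$. Rotate each by an independent Haar matrix. If $\Sigma$ is unknown, keep $m$ completed residuals $\check E_j$ from each block. If $\Sigma$ is known, let $\check E_j$ consist of $m=n_j$ simulated $N(0,\Sigma)$ rows.

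3. For $j=2,3$, form a *synthetic panel* by replacing the first $r$ rows $\check E_j^{(r)}$ of $\check E_j$ with
$$\sqrt{m/n_j}\,\widetilde Y_j'+\sqrt{1-m/n_j}\,\check E_j^{(r)}.$$
Compute a pilot from each synthetic panel. Use the pilot from block 2 to obtain $\widetilde Y_1$ from $X_1$, and rotate it as above.

4. Let $w_2$ and $w_3$ be orthonormal bases for the pilot loadings from blocks 3 and 2, respectively. With simulated $r\times r$ standard Gaussian matrices $\zeta_j$, put
$$\widetilde C_j=(w_j'\widetilde Y_1)^{-1}(w_j'\widetilde Y_j+T^{1/8}\zeta_j),\qquad \widetilde C=[I,\widetilde C_2,\widetilde C_3].$$
Return $\widetilde Y=[\widetilde Y_1,\widetilde Y_2,\widetilde Y_3]\,\widetilde C'(\widetilde C\widetilde C')^{-1/2}$ and $\check E=\check E_2$.

If any step is undefined, return zero.

**Remark 1.** Step 3 uses the transformed blocks rather than the raw ones, which prevents a circular dependence among the pilots. The noise in Step 4 makes the alignment $\widetilde C$ asymptotically independent of the data that it aligns.

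## 4 Theory

We consider two classes of loading matrices, each with a complexity $L$.

**Assumption 1 (Sparsity-induced weak factors).** $B=B^*H$, where the singular values of $H$ lie in $[1/M,M]$ and $\|B^*\|_{\max}\le M$. For some unknown integers $N_1\ge\dots\ge N_r\ge\lambda$, column $k$ of $B^*$ has at most $N_k$ nonzero entries, and $B^{*\prime}B^*\succeq M^{-1}{\rm diag}(N_1,\dots,N_r)$. Here $\lambda\le N$ is an integer. Set $L=\log N$.

**Assumption 2 (Possibly thin factors).** $B$ has at most $s$ nonzero rows, where $4r\le s\le N$, and the eigenvalues of $B'B$ lie in $[\lambda,M\lambda]$. Set $d=s\log(eN/s)$ and $L=d/\lambda$.

Assumption 1 contains the bounded sWF loadings of UY. It requires neither orthogonal columns nor eigenvalue gaps, and the sparse rotation may be oblique. Assumption 2 with $s=N$ imposes no sparsity.

### 4.1 Theory on the asymptotic equivalence

**Theorem 1 (Price of latent factors).** *Let $\Sigma$ be known, and let $B$ range over the class in Assumption 1 or 2.*

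*(i) If $L^2=o(T)$, then $\mathcal X\simeq\mathcal G_1$.*

*(ii) If $L=o(\lambda\wedge T)$, then $\mathcal X\simeq\mathcal G_0$.*

*In each case, Procedure 1 with the corresponding $\gamma$ gives $\widetilde Y\widetilde Y'\approx YY'$.*

Under Assumption 1, part (i) needs only $N_r\to\infty$ and $T\gg\log^2N$. The procedure then runs in polynomial time for fixed $r$ and does not use $N_1,\dots,N_r$.

The same attenuation holds when the strength does not diverge.

**Theorem 2 (Bounded strength).** *Let $x_1,\dots,x_T$ be i.i.d. $N(0,I+\lambda vv')$, where $v$ is an unknown unit vector with at most $s$ nonzero entries and $\lambda\in(0,M]$ is known. Let $N,T\to\infty$ with $s\log(eN/s)=o(\lambda\sqrt T)$. Then this experiment is asymptotically equivalent to observing*

$$\sqrt{T\lambda^2/(1+\lambda)}\;v+z,\qquad z\sim N(0,I_N),$$

*up to a random sign.*

### 4.2 Theory on the boundaries

**Theorem 3 (Failure of equivalence).** *Let $\Sigma=I$, let $B$ range over the class in Assumption 2, and suppose $d=o(T\lambda)$.*

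*(i) For a constant $c_*>0$,*

$$\delta(\mathcal X,\mathcal G_0)\ge2\Phi(c_*\sqrt d/\lambda)-1-o(1).$$

*If $\log N=o(T)$, the same bound holds under Assumption 1 with $d=\lambda\log(eN/\lambda)$.*

*(ii) If $\lambda=o(\sqrt s\wedge s/\sqrt T)$, then $\delta(\mathcal G_1,\mathcal X)\to1$.*

The condition $d=o(T\lambda)$ is the usual one for consistent estimation of the loading space (Cai et al., 2013). Theorems 1(ii) and 3(i) together give the following answer to the questions in Section 1.1.

**Corollary 1 (When a latent factor is as good as an observed one).** *Let $\Sigma=I$.*

*(i) Under Assumption 1 with $\log N=o(T)$, $\mathcal X\simeq\mathcal G_0$ if and only if $\lambda/\log N\to\infty$.*

*(ii) Under Assumption 2 with $d=o(T\lambda)$, $\mathcal X\simeq\mathcal G_0$ if and only if $\lambda/\sqrt d\to\infty$.*

The source of weakness therefore matters. An sWF of strength $N^\alpha$ can be treated as observed for every $\alpha>0$, whereas unrestricted loadings require $\alpha>1/2$.

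More generally, take $\lambda=N^\alpha$, $s=N^\beta$, and $T=N^\tau$ with $\beta<\alpha+\tau$. Away from the boundary lines, the classification is complete.

| Region | Behavior of $\mathcal X$ |
|---|---|
| $\alpha>\beta/2$ | Equivalent to $\mathcal G_0$ |
| $\beta-\tau/2<\alpha<\beta/2$ | Equivalent to $\mathcal G_1$ but not to $\mathcal G_0$ |
| $\alpha<\min(\beta/2,\ \beta-\tau/2)$ | Equivalent to neither |

### 4.3 Theory on global inference with unknown error covariance

**Assumption 3 (Cross-sectional dependence).** $\Sigma$ is unknown, and $\max_i\sum_j\min(1,\sqrt T|\sigma_{ij}|)\le D$ for a given $D\ge1$.

This holds if each row of $\Sigma$ has at most $D$ nonzero entries, in unknown positions. Geometrically decaying correlations allow $D\asymp\log T$.

**Theorem 4 (Approximate factor models).** *Suppose that Assumptions 1 and 3 hold, and that $L_D=D^2\log N$ satisfies $L_D^2=o(\lambda\wedge T)$. Choose $m$ with*

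$$L_D(1+T/\lambda)\ll m\ll T/L_D.$$

*Then Procedure 1 with $\gamma=0$ gives*

$$(\widetilde Y\widetilde Y',\ \check E)\approx(YY',\ E^*),$$

*where $Y=\sqrt TB+Z$, and $E^*$ is independent of $Y$ and has $m$ i.i.d. $N(0,\Sigma)$ rows.*

For fixed $D$, $\lambda\asymp N^{\alpha_r}$, and $T\asymp N^\tau$, the choice $m=\lceil T/\log^2N\rceil$ works for all $\alpha_r>0$ and $\tau>0$. The procedure again runs in polynomial time.

Any finite-sample guarantee for a bounded loss in the infeasible regression now transfers to the latent model. To give two examples, let $\widetilde y_i$ be row $i$ of $\widetilde Y$, let $\widehat\sigma_i^2=m^{-1}\sum_t\check e_{ti}^2$, and let $p_i$ be the upper tail probability of the $F_{r,m}$ law at $\|\widetilde y_i\|^2/(r\widehat\sigma_i^2)$.

**Corollary 2 (Global inference).** *Under the conditions of Theorem 4, test for each $i$ whether row $i$ of $B$ is zero, and let $N_0$ be the number of zero rows.*

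*(i) The Benjamini–Yekutieli procedure at level $q$ has FDR at most $q+o(1)$. If $\Sigma$ is diagonal, the Benjamini–Hochberg procedure has FDR $qN_0/N+o(1)$.*

*(ii) Let $\Sigma$ be diagonal. Reject the hypothesis that $B$ has at most $s_0$ nonzero rows when the sum of the $N-s_0$ smallest values of $-2\log p_i$ exceeds the upper $q$ quantile of $\chi^2_{2(N-s_0)}$. This test has size at most $q+o(1)$.*

Neither statement needs a lower bound on the individual nonzero loadings.

**Remark 2.** For $r=1$, part (i) concerns the hypotheses of UY, and part (ii) takes sparsity itself as the null. For $r>1$, hypotheses about single columns also require a normalization of $Y$. The theorems reduce that task to the one faced by an analyst who observes the factor space.

## 5 Conclusion

A sparse weak factor model with Gaussian errors is asymptotically a Gaussian sequence model, and the cost of not observing the factors is the matrix $\Psi$. This cost can be ignored in all decision problems once the weakest factor loads on far more than $\log N$ series. Without sparsity, its strength must far exceed $\sqrt N$.

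Three matters remain open. Theorem 3(ii) leaves a logarithmic gap. With unknown $\Sigma$, Theorem 4 reproduces the whole loading regression but only $m$ residual degrees of freedom. Serially dependent and non-Gaussian errors are not covered.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society 6*, 170–176.

Axelrod, B., S. Garg, Y. Han, V. Sharan, and G. Valiant (2022). On the statistical complexity of sample amplification. *arXiv:2201.04315*.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica 71*, 135–171.

Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. *Journal of Econometrics 235*, 1893–1916.

Benjamini, Y. and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics 29*, 1165–1188.

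Bickel, P. J. and E. Levina (2008). Covariance regularization by thresholding. *Annals of Statistics 36*, 2577–2604.

Birnbaum, A., I. M. Johnstone, B. Nadler, and D. Paul (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. *Annals of Statistics 41*, 1055–1084.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae 30*, 207–216.

Bresler, G. and A. Harbuzova (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. *arXiv:2503.02802*.

Brown, L. D. and M. G. Low (1996). Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics 24*, 2384–2398.

Cai, T. T., Z. Ma, and Y. Wu (2013). Sparse PCA: Optimal rates and adaptive estimation. *Annals of Statistics 41*, 3074–3110.

Choi, J. and M. Yuan (2024). High dimensional factor analysis with weak factors. *arXiv:2402.05789*.

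Fan, J., Y. Yan, and Y. Zheng (2024). When can weak latent factors be statistically inferred? *arXiv:2407.03616*.

Janková, J. and S. van de Geer (2021). De-biased sparse PCA: Inference for eigenstructure of large covariance matrices. *IEEE Transactions on Information Theory 67*, 2507–2527.

Jiang, P., Y. Uematsu, and T. Yamagata (2023). Revisiting asymptotic theory for principal component estimators of approximate factor models. *arXiv:2311.00625*.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics 24*, 2399–2430.

Tillich, J.-P. and G. Zémor (2004). The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel. *IEEE Transactions on Information Theory 50*, 328–331.

Uematsu, Y. and T. Yamagata (2021). Inference in sparsity-induced weak factor models. *Journal of Business & Economic Statistics*, doi:10.1080/07350015.2021.2003203.

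Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vu, V. Q. and J. Lei (2013). Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics 41*, 2905–2947.

Zhang, Y., M. Barigozzi, and H. Cho (2026). Simultaneous inference for high-dimensional factor models. *arXiv:2612.33966*.

# Supplementary Material

We use the following standard facts.

- The relation $\approx$ is preserved by a common randomized transformation.
- If two conditional laws given a common variable are at total variation distance $o_p(1)$, the joint laws are at distance $o(1)$.
- For Gaussian laws whose covariance eigenvalues are bounded above and below, the Kullback–Leibler divergence is $O(\|\mu_1-\mu_2\|^2+\|\Sigma_1-\Sigma_2\|_F^2)$. By Pinsker's inequality this bounds the squared total variation distance.
- An $n\times k$ standard Gaussian matrix $\mathsf G$ satisfies $\|\mathsf G'\mathsf G-nI\|\lesssim\sqrt{n(k+t)}+k+t$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.6.1).

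We abbreviate "with probability tending to one" by "w.h.p."

## A Proofs of the Main Results

### A.1 Proofs of Theorems 1 and 4

*Step 1: the blocks.* After the initial rotation, $U=F/\sqrt T$ is Haar. Let $U_j$ be its $j$th block, and put $H_j=(U_j'U_j)^{1/2}$, $c_j=\sqrt{n_j/T}$, and $\Theta=\sqrt TB$. Writing $U=\mathsf G(\mathsf G'\mathsf G)^{-1/2}$ for a standard Gaussian $\mathsf G$ shows that

$$\textstyle\sum_jH_j^2=I,\qquad H_j=c_jI+O_p(T^{-1/2}).$$

Condition on $U$, on the event $\max_j\|H_j-c_jI\|\le(\lambda\wedge T)^{1/4}T^{-1/2}$, which holds w.h.p. The blocks are then independent, and

$$X_j=(U_jH_j^{-1})(\Theta H_j)'+E_j,$$

where $U_jH_j^{-1}$ has orthonormal columns.

*Step 2: matching the attenuation.* This step is needed only for $\gamma=1$, where $\Sigma$ is known. Use whitened coordinates and the notation of Lemma 1, so that $\Theta\Psi=\mathcal A_T(\Theta)$. Since $\mathcal D_{n_j}(c_j\Theta)=c_j\mathcal D_T(\Theta)$,

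$$\mathcal A_{n_j}(\Theta H_j)-\mathcal A_T(\Theta)H_j=\{\mathcal D_{n_j}(\Theta H_j)-\mathcal D_{n_j}(c_j\Theta)\}-\mathcal D_T(\Theta)(H_j-c_jI).$$

Also $(\Theta H_j)^\dagger=\Theta^\dagger H_j^{-1}$ and $\|\Theta^\dagger\|\lesssim(T\lambda)^{-1/2}$. Lemma 1(i) gives

$$\|\mathcal A_{n_j}(\Theta H_j)-\Theta\Psi H_j\|\lesssim\sqrt{T/\lambda}\,\|H_j-c_jI\|\le\lambda^{-1/4}. \tag{A.1}$$

*Step 3: transforming the blocks.* Let $\eta$ bound $\sin(\widehat B,B)$, and let $\epsilon$ bound $\|\widehat\Sigma-\Sigma\|$. Whitening changes these bounds only by constant factors.

When $\Sigma$ is known, Lemma 4 gives $\eta^2\lesssim L/T$ and $\epsilon=0$ for the first pilot. The hypothesis of Theorem 1(i) then implies that of Lemma 2(b). The hypothesis of Theorem 1(ii) implies that of Lemma 2(a) with no completed residuals. Under Theorem 4, $(\eta+\epsilon)^2\lesssim L_D/T$, so Lemma 2(a) applies with $m$ completed residuals.

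Apply Lemma 2 conditionally on $X_1$, and use (A.1). We obtain

$$(X_1,\widetilde Y_2,\check E_2,\widetilde Y_3,\check E_3)\approx(X_1,Y_2,E_2^*,Y_3,E_3^*),\qquad Y_j=\Theta\Psi^\gamma H_jO_j+Z_j. \tag{A.2}$$

On the right, $O_j$ is Haar, the columns of $Z_j$ and the rows of $E_j^*$ are i.i.d. $N(0,\Sigma)$, and all these variables are independent of each other and of $X_1$. We may run the remaining steps on the right-hand side.

Given $O_j$, each synthetic panel is then a panel of length $m$ in the sense of Lemma 4, independent of $X_1$. When $\Sigma$ is known, its pilot obeys the same bounds as before. Under Theorem 4 it satisfies $(\eta+\epsilon)^2\lesssim L_D/m$, and the choice of $m$ gives $L_D/m\to0$ and $TL_D/m=o(\lambda)$.

Lemma 2 therefore applies to $X_1$, conditionally on the other variables and with no completed residuals. It shows that (A.2) holds with $(\widetilde Y_1,Y_1)$ in place of the two copies of $X_1$.

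*Step 4: aligning the blocks.* Apply Lemma 3 with $J_j=H_jO_j$ and with $\Theta\Psi^\gamma$ in place of $\Theta$. The weights $w_2$ depend only on block 3, and $w_3$ only on block 2, as required. The resulting law does not depend on $U$ or the $O_j$. This proves Theorem 4, and it proves $\delta(\mathcal X,\mathcal G_\gamma)\to0$ in Theorem 1.

*Step 5: the reverse direction.* The conditional law of $X$ given $X'X$ is free of parameters, so it suffices to generate $X'X$.

For $\gamma=0$, add to $YY'$ the Gram matrix of $T-r$ simulated noise rows. The result has exactly the required law.

For $\gamma=1$, we may absorb the unknown rotation into $B$, because the law of $X'X$ depends only on $BB'$. Simulate $J=[H_1,H_2,H_3]$ from its law in Step 1. Simulate also an $N\times3r$ matrix $Z^*$ with i.i.d. $N(0,\Sigma)$ columns, and put

$$[Y_1,Y_2,Y_3]=YJ+Z^*(I-J'J).$$

Given $J$, the matrices $Y_j=\Theta\Psi H_j+Z_j$ are independent. By (A.1), their whitened means can be replaced by $\mathcal A_{n_j}(\Theta H_j)$.

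Compute a pilot from the synthetic panel of $Y_1$. Apply the inverse map of Lemma 2(b) to $Y_2$ and $Y_3$, with simulated residuals. Jointly with $Y_1$, the outputs approximate matrices $X_2'X_2$ and $X_3'X_3$ that are independent of each other and of $Y_1$. Compute a new pilot from $X_2'X_2$, and use it to convert $Y_1$. The sum of the three Gram matrices approximates $X'X$. □

### A.2 Proof of Theorem 2

Put $h=\lambda^2/(1+\lambda)\asymp\lambda^2$ and $d=s\log(eN/s)$. Split the sample into two blocks of sizes $n\asymp T$. We compare each block with $Y=\pm(\sqrt{nh}\,v+z)$.

Either experiment yields a unit vector $w$ with $\sin(w,v)\le\eta$ w.h.p., where $\eta^2\asymp d/(n\lambda^2)$. For the panel, use the argument of Lemma 4(i), in which the sparse norm of the noise is now $O(\sqrt{d/n})$. For $Y$, keep its $s$ largest coordinates in absolute value. The error of this estimate is at most $2\max_{|\mathcal J|\le2s}\|z_{\mathcal J}\|\lesssim\sqrt d$. By hypothesis, $n\lambda^2\eta^4\to0$, $\eta\to0$, and $nh\to\infty$.

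Fix such a $w$, put $\Pi=I-ww'$, and choose the sign of $v$ so that $v=cw+\bar v$ with $c>0$ and $\bar v=\Pi v$. The vector $P=Xw$ is $N(0,(1+\lambda c^2)I_n)$. Given $P$, the rows of $X\Pi$ are independent Gaussian vectors with means and covariance

$$P_t\frac{\lambda c}{1+\lambda c^2}\,\bar v\qquad\text{and}\qquad\Pi+\frac{\lambda}{1+\lambda c^2}\,\bar v\bar v'.$$

Replace the variance of $P_t$ by $1+\lambda$ and the conditional covariance by $\Pi$. This costs $O(n\lambda^2\eta^4)$ in Kullback–Leibler divergence. The mean matrix differs from $\sqrt{nh}\,(P/\|P\|)\bar v'$ by $O_p\{\sqrt n\lambda\eta(\eta^2+n^{-1/2})\}=o_p(1)$. After this last replacement, the statistic

$$\Pi X'P/\|P\|\sim N(\sqrt{nh}\,\bar v,\Pi)$$

is sufficient.

In the sequence experiment, the sign of $w'Y$ reveals the random sign w.h.p. Since $\sqrt{nh}(1-c)\to0$, the law of $|w'Y|$ is asymptotically free of $v$. What remains is again $N(\sqrt{nh}\,\bar v,\Pi)$. Thus, given an independent pilot, a block can be converted in either direction.

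Convert block 2 with a pilot from block 1. Then convert block 1 with a pilot from the converted block 2, as in (A.2).

To merge two sequence blocks, change the sign of $Y_1$ if its inner product with the pilot from $Y_2$ is negative. The signs then agree w.h.p., and $\sum_j\sqrt{n_j/T}\,Y_j$ has the required law asymptotically. To split one sequence observation into two, add and subtract Gaussian noise as in Step 5 above. □

### A.3 Proof of Theorem 3

Put $\ell=\lfloor s/(4r)\rfloor$. Give column $k$ of $B$ the known value $\sqrt{\lambda/\ell}$ on its own set of $\ell$ series. Let the last column of $\sqrt TB$ be $\theta=\theta_0+\vartheta$. Here $\theta_0$ is the known part, with $a^2=\|\theta_0\|^2=T\lambda$, and $\vartheta$ is supported on a further set of series. Denote the panel of those further series by $X_*$.

Let $u$ be the last column of $F/\sqrt T$, and define

$$P=X\theta_0/a,\qquad\widehat u=P/\|P\|,\qquad\varrho=\widehat u'u.$$

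The vector $P-au$ is standard Gaussian. Hence $\varrho>0$ w.h.p., and

$$1-\varrho^2=\{1+O_p(T^{-1/2})\}/(1+\lambda). \tag{A.3}$$

Given $(u,P)$, and with $\widehat u_\perp$ an orthonormal basis for the complement of $\widehat u$,

$$W=X_*'\widehat u=\varrho\vartheta+z,\qquad\mathcal R=\widehat u_\perp'X_*=\xi\vartheta'+\mathsf G,\qquad\|\xi\|^2=1-\varrho^2, \tag{A.4}$$

where $z$ and $\mathsf G$ are independent and standard Gaussian.

In each part we exhibit a Bayes problem whose success probabilities differ between the two experiments. The difference is a lower bound for the deficiency.

**Part (i).** *A code.* Let $\nu\ge2$ be the largest power of two with $\ell\nu\le N/2$. Then $\ell\log\nu\asymp d$.

Take a maximal linear code of length $\ell$ over $\mathbb F_\nu$ whose nonzero words have weight above $\ell/4$. By maximality, the Hamming balls of radius $\ell/4$ around its words cover the space. Its size is therefore at least

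$$\nu^\ell/\{2^{0.82\ell}(\nu-1)^{\ell/4}\}\ge\nu^{\ell/6},$$

which is the Gilbert–Varshamov bound.

Replace each symbol by its indicator vector in $\mathbb R^\nu$, and divide by $\sqrt\ell$. This gives a set $\mathcal C$ of $\ell$-sparse unit vectors with $\log|\mathcal C|\asymp d$ and squared distances at least $1/2$. Translations of the code permute coordinates and act transitively on $\mathcal C$.

Given $\rho c+z$, maximizing the inner product over $\mathcal C$ recovers $c$ exactly when $z$ lies in

$$\mathcal S(\rho)=\{z:\ z'(\bar c-c)\le\rho\|\bar c-c\|^2/2\ \text{ for all }\bar c\in\mathcal C\},$$

apart from ties of probability zero. By transitivity, $\pi(\rho)=\mathbb P\{z\in\mathcal S(\rho)\}$ does not depend on $c$.

The set $\mathcal S(\rho+t)$ contains the $t/3$-neighborhood of $\mathcal S(\rho)$. Gaussian isoperimetry (Borell, 1975) states that enlarging a set by a radius $x$ increases $\Phi^{-1}$ of its standard Gaussian measure by at least $x$. Thus

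$$\Phi^{-1}\{\pi(\rho+t)\}\ge\Phi^{-1}\{\pi(\rho)\}+t/3. \tag{A.5}$$

Define $\rho_0$ by $\pi(\rho_0)=1/2$. The union bound gives $1-\pi(\rho)\le|\mathcal C|e^{-\rho^2/16}$, and Fano's inequality gives $\pi(\rho)\le(\rho^2/2+\log2)/\log|\mathcal C|$. Hence $\rho_0^2\asymp d$.

Put $\rho_\pm=\rho_0\{1\pm1/(8\lambda)\}$, and let $\vartheta=\rho_+c$ with $c$ uniform on $\mathcal C$. These loadings satisfy Assumption 2 because $d=o(T\lambda)$. When $s=\lambda$ and $\log N=o(T)$, they also satisfy Assumption 1 with $N_k=\lambda$. The task is to recover $c$.

*Observed factors.* Let $o$ be the unit vector in the direction of $Y'\theta_0$. Then $Yo$ is unaffected by the unknown rotation. The vector $o$ is independent of the noise in the rows that carry $\vartheta$, and its last coordinate is $1-O_p(a^{-2})$. Those rows of $Yo$ therefore equal $\{\rho_++o_p(1)\}c$ plus standard Gaussian noise. By (A.5), the success probability is at least

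$$\pi(\rho_+)-o(1)\ge\Phi\{\rho_0/(24\lambda)\}-o(1).$$

*Latent factors.* Reveal the first $r-1$ factors and project them out. The removed components carry no information about $c$. What remains is $X=u\theta'+E$ with $u$ uniform on the sphere of $\mathbb R^{T-r+1}$, and (A.3) and (A.4) still hold.

The likelihood is proportional to $e^{-\|\theta\|^2/2}\,\mathbb E_u\exp(u'X\theta)$. This increases with $\|X\theta\|$, and $\|\theta\|$ does not depend on $c$. The Bayes rule therefore maximizes over $\bar c$ the criterion

$$(a\|P\|+\rho_+W'\bar c)^2+\rho_+^2\|\mathcal R\bar c\|^2. \tag{A.6}$$

By (A.3), $\varrho\rho_+\le\rho_0\{1-1/(4\lambda)\}$ w.h.p. If in addition $z\notin\mathcal S(\rho_-)$, some $\bar c$ chosen from $(z,c)$ alone satisfies

$$W'(\bar c-c)\ge(\rho_--\varrho\rho_+)\|\bar c-c\|^2/2\ge\rho_0/(32\lambda).$$

Moreover, $W'c>0$ and $a\|P\|\gtrsim T\lambda$ w.h.p. The first term of (A.6) is then larger at $\bar c$ than at $c$ by at least a constant multiple of $T\rho_0^2$.

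Now $\mathsf G$ is independent of $\bar c$, and $\rho_+^2\|\xi\|^2=O_p(d/\lambda)=o_p(T)$. Both $\|\mathcal R\bar c\|^2$ and $\|\mathcal Rc\|^2$ are thus $T+o_p(T)$. The second terms of (A.6) differ by only $o_p(T\rho_0^2)$, so the Bayes rule fails. Its success probability is at most

$$\pi(\rho_-)+o(1)\le\Phi\{-\rho_0/(24\lambda)\}+o(1).$$

Subtracting the two success probabilities proves (i).

**Part (ii).** Let $\vartheta\sim N(0,I_\ell)$, so that Assumption 2 holds w.h.p. Define

$$\psi(x)=\sqrt{\frac x{1+x}},\qquad\psi_0=\psi(\lambda+\ell/T),\qquad\omega=\frac1{1+\psi_0^2},\qquad\kappa=\frac{1\wedge\sqrt{\ell/T}}\lambda.$$

By hypothesis, $x_0=(\kappa\sqrt\ell)^{1/2}\to\infty$.

An action consists of an estimate $\widehat\vartheta$ and a symmetric matrix $A$ with zero diagonal and $\|A\|\le1$. With $e=\vartheta-\widehat\vartheta$, the action succeeds if

$$e'(I-A)e\le\omega\ell-x_0\sqrt\ell.$$

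*Attenuated sequence model.* Reveal the rotation. The last column of $Y$ has mean $\psi(\lambda+\|\vartheta\|^2/T)\theta$. Since the derivative of $\psi$ is $O(\lambda^{-2})$ on $[\lambda,\infty)$, replacing this mean by $\psi_0\theta$ changes it by $O_p\{a\sqrt\ell/(T\lambda^2)\}=o_p(1)$. The posterior of $\vartheta$ is then Gaussian with covariance $\omega I$.

Anderson's (1955) inequality states that a centered Gaussian law gives a symmetric convex set at least as much mass as any translate of it. Since $I-A\succeq0$, the best $\widehat\vartheta$ is the posterior mean. With that choice, $e'(I-A)e$ has conditional mean $\omega\ell$ and variance at most $4\ell$. By Chebyshev's inequality, every rule succeeds with probability at most $4/x_0^2+o(1)\to0$.

*Latent factors.* Take $\widehat\vartheta=\psi_0\omega W$ and $A=S^\circ/\|S^\circ\|$, where $S^\circ$ is the off-diagonal part of $\mathcal R'\mathcal R$. By (A.3) and $\ell=o(T\lambda)$,

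$$|\varrho-\psi_0|=O_p\{1/(\lambda\sqrt T)+\ell/(T\lambda^2)\}=o_p(\kappa).$$

Given $\varrho$, the pairs $(e_i,\vartheta_i)$ are i.i.d. centered Gaussian. Their moments are $\mathbb Ee_i^2=\omega+O(|\varrho-\psi_0|)$ and $\mathbb Ee_i\vartheta_i=1/2+o_p(1)$. Therefore

$$\|e\|^2=\omega\ell+o_p(\ell\kappa),\qquad e'\vartheta=\{1/2+o_p(1)\}\ell.$$

Given $(e,\vartheta,\xi)$, the quadratic form $e'S^\circ e$ has mean

$$\|\xi\|^2\Big\{(e'\vartheta)^2-\sum_ie_i^2\vartheta_i^2\Big\}=\{1/4+o_p(1)\}\ell^2/\lambda.$$

Its conditional variance is at most

$$2T\|e\|^4+4\|\xi\|^2\|e\|^4\|\vartheta\|^2=O_p(T\ell^2+\ell^3/\lambda)=o_p(\ell^4/\lambda^2).$$

Also $\|S^\circ\|\le2\|\mathcal R'\mathcal R-(T-1)I\|\lesssim\sqrt{T\ell}+\ell$ w.h.p. It follows that $e'Ae\gtrsim\ell\kappa$ w.h.p. Since $x_0\sqrt\ell=o(\ell\kappa)$, this rule succeeds w.h.p. □

### A.4 Proof of Corollary 2

The $p_i$ are functions of $(\widetilde Y\widetilde Y',\check E)$. Under the law of $(YY',E^*)$, the null $p$-values are uniform. If $\Sigma$ is diagonal, all the $p$-values are independent. Part (i) then holds exactly under this law, by Benjamini and Yekutieli (2001).

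Under the hypothesis in part (ii), the statistic is at most the sum of $-2\log p_i$ over any fixed $N-s_0$ zero rows. That sum is $\chi^2_{2(N-s_0)}$.

The false discovery proportion and the rejection indicator lie in $[0,1]$, so Theorem 4 changes their expectations by $o(1)$. □

## B Lemmas and their Proofs

For a matrix $\Theta$ of full column rank, define

$$\Theta^\dagger=\Theta(\Theta'\Theta)^{-1},\qquad\mathcal A_n(\Theta)=\Theta\{I+n(\Theta'\Theta)^{-1}\}^{-1/2},\qquad\mathcal D_n(\Theta)=\mathcal A_n(\Theta)-\Theta.$$

The bounds below involve only smallest singular values. This is why the factor strengths may be of different orders.

**Lemma 1.** *(i) On the set $n\|\Theta^\dagger\|^2\le1/2$,*

$$\|\mathcal D_n(\Theta)\|\lesssim n\|\Theta^\dagger\|,\qquad\|\mathcal D_n(\Theta_1)-\mathcal D_n(\Theta_2)\|\lesssim n\|\Theta_1^\dagger-\Theta_2^\dagger\|.$$

*(ii) Let $G$ be an $r\times r$ Gaussian matrix with mean $a$, whose columns are independent with a common covariance tending to $I$. Suppose $g=\sigma_{\min}(a)\to\infty$. Let $\Omega$ be nonrandom and symmetric with $\|\Omega\|=o(g^2)$, and put*

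$$f(G)=G(I+G^{-1}\Omega G'^{-1})^{\pm1/2}.$$

*Then $\|f(a)-a\|\lesssim\|\Omega\|/g$ and $f(G)\approx G-a+f(a)$.*

*Proof.* Let $\varphi_\pm(x)=\{(1+x)^{\pm1/2}-1\}/x$. By their power series, these functions are bounded and Lipschitz on matrices of norm at most $1/2$. We have

$$\mathcal D_n(\Theta)=n\Theta^\dagger\varphi_-(n\Theta^{\dagger\prime}\Theta^\dagger),\qquad f(G)-G=\Omega G'^{-1}\varphi_\pm(G^{-1}\Omega G'^{-1}). \tag{B.1}$$

The first identity gives (i), and the second gives the bound on $f(a)-a$.

The second identity also shows that the derivative of $f(G)-G$ is $O(\|\Omega\|/g^2)$ on every fixed ball around $a$. Hence $z\mapsto f(a+z)-f(a)$ converges to the identity in $C^1$ on every ball of $\mathbb R^{r\times r}$. It is eventually injective there, with Jacobian tending to one. The change of variables formula and tightness of $G-a$ give convergence in total variation. □

**Lemma 2 (One block).** *Let $X=U\Theta'+E$ have $n\to\infty$ rows, where $U$ is fixed with orthonormal columns and the rows of $E$ are i.i.d. $N(0,\Sigma)$. Let $w$ be fixed with orthonormal columns. Suppose*

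$$\sigma_{\min}^2(\Theta)\gtrsim n\lambda,\qquad\sin(w,\Theta)\le\eta,\qquad\|\Sigma-I\|\le\epsilon,\qquad\eta+\epsilon\to0.$$

*Define $\widetilde Y$, $\widehat E$, and $\check E$ as in Section 3.1 with $\widehat\Sigma=I$. Below, $E^*$ has i.i.d. $N(0,\Sigma)$ rows and is independent of $Y$.*

*(a) Let $\gamma=0$, $n(\eta+\epsilon)^2=o(\lambda)$, and $m(\eta+\epsilon)^2\to0$. Then $(\widetilde Y\widetilde Y',\check E)\approx(YY',E^*)$ with $Y=\Theta+Z$.*

*(b) Let $\gamma=1$, $\epsilon=0$, and $n\eta^4\to0$. Then $(\widetilde Y\widetilde Y',\widehat E)\approx(YY',E^*(I-ww'))$ with $Y=\mathcal A_n(\Theta)+Z$. Moreover, a map depending only on $w$ and $n$ recovers $X'X$ from $(\widetilde Y\widetilde Y',\widehat E)$ w.h.p.*

*Proof. Step 1: decomposition.* Put

$$a=w'\Theta,\qquad\Gamma=w'\Sigma w,\qquad v=\Sigma w\Gamma^{-1},\qquad\Delta=\Theta a^{-1}-v.$$

Then $\sigma_{\min}(a)\gtrsim\sqrt{n\lambda}$, $w'v=I$, $w'\Delta=0$, and $\|v-w\|\lesssim\epsilon$. Since $\|\Theta a^{-1}-w\|$ is the tangent of the largest principal angle, $\|\Delta\|\lesssim\eta+\epsilon$.

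Let $P=Xw=Ua'+Ew$ and $E^\circ=E-Ewv'$. Then

$$X=Pv'+Ua'\Delta'+E^\circ. \tag{B.2}$$

The matrix $E^\circ$ is independent of $P$, and its rows are $N(0,\Sigma^\circ)$ with $\Sigma^\circ=\Sigma-v\Gamma v'$. If $w'x=0$, shifting $N(0,\Sigma^\circ)$ by $x$ costs $O(\|x\|^2)$ in Kullback–Leibler divergence. Indeed, the two laws are the images of $N(0,\Sigma)$ and $N(x,\Sigma)$ under $I-vw'$.

Put $a_0=a$ and $a_1=w'\mathcal A_n(\Theta)$. The target has the matching decomposition

$$Y=v(a_\gamma+w'Z)+\Delta a_\gamma+Z^\circ, \tag{B.3}$$

where $Z^\circ=(I-vw')Z$ is independent of $w'Z$.

*Step 2: the directions used for the factors.* The matrix $G=P'U$ has the law of $a+w'Z$. The Wishart matrix $P'(I-UU')P$ is independent of $G$, and

$$\Omega=P'(I-UU')P-nI=O_p(\sqrt n+n\epsilon)=o_p(\sqrt{n\lambda}).$$

Since $\widehat G\widehat G'=P'P=GG'+\Omega+nI$, we have $\widetilde G_0\widetilde G_0'=GG'+\Omega$. Comparing singular values shows that $\widetilde G_1=\mathcal A_n(\widetilde G_0)$. Define

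$$G_0^*=G(I+G^{-1}\Omega G'^{-1})^{1/2},\qquad G_1^*=\mathcal A_n(G_0^*).$$

W.h.p. there is then an orthogonal matrix $O$, a function of $P$, such that $\widetilde G_\gamma=G_\gamma^*O$ for both values of $\gamma$.

Lemma 1(ii), applied given $\Omega$, yields $G_0^*\approx a+w'Z$. In case (b), a second application with $nI$ in place of $\Omega$ yields $G_1^*\approx\mathcal A_n(a)+w'Z$.

In case (b) we also have $\Theta=(w+\Delta)a$, and hence

$$w'\Theta^\dagger=(I+\Delta'\Delta)^{-1}a'^{-1},\qquad\Theta^{\dagger\prime}\Theta^\dagger=a^{-1}(I+\Delta'\Delta)^{-1}a'^{-1}.$$

By (B.1), $\|\mathcal A_n(a)-a_1\|\lesssim\eta^2\sqrt{n/\lambda}\to0$. In both cases, therefore,

$$G_\gamma^*\approx a_\gamma+w'Z. \tag{B.4}$$

*Step 3: the other directions.* Let $R=U'\widehat U$. From $P=\widehat U\widehat G'$ we get $R=G'\widehat G'^{-1}$, and so

$$GR=(\widehat G\widehat G'-nI-\Omega)\widehat G'^{-1}=\widetilde G_1-\Omega\widehat G'^{-1}.$$

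Since $\|R\|\le1$, this gives $aR=\widetilde G_1+O_p(1)$. By (B.4), $\widetilde G_\gamma=a_\gamma O+O_p(1)$. By (3), any two of $\widehat G$, $\widetilde G_0$, and $\widetilde G_1$ differ by $O_p(\sqrt{n/\lambda})$. Thus $aR-a_\gamma O$ is $O_p(1+\sqrt{n/\lambda})$ in case (a), and $O_p(1)$ in case (b).

Substituting (B.2) into (3) gives

$$\widetilde YO'=vG_\gamma^*+\Delta a_\gamma+E^{\circ\prime}\widehat UO'+\Upsilon,$$

where

$$\Upsilon=\{(v-w)(\widehat G-\widetilde G_\gamma)+\Delta(aR-a_\gamma O)\}O'.$$

The remainder $\Upsilon$ is a function of $P$ and satisfies $w'\Upsilon=0$. In both cases the hypotheses give $\|\Upsilon\|_F=o_p(1)$.

Given $P$, the matrix $E^{\circ\prime}\widehat UO'$ has the law of $Z^\circ$. We may therefore drop $\Upsilon$, by Step 1. The remaining conditional law depends on $P$ only through $G_\gamma^*$, so (B.3) and (B.4) give $\widetilde YO'\approx Y$.

*Step 4: the residuals.* Given $P$, the residuals are independent of $\widetilde Y$. It suffices to show that their conditional law is within $o_p(1)$ of the asserted one.

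Since $\widehat U_\perp'P=0$, (B.2) gives $\widehat E=-\widehat U_\perp'Ew\Delta'+\widehat U_\perp'E^\circ$. Given $P$, the first term has the form $Q\mu$. Here $Q$ is a Haar matrix of order $n-r$, and $\mu$ has rank at most $r$, with $\mu w=0$ and $\|\mu\|=O_p\{\sqrt n(\eta+\epsilon)\}$. The second term is independent of $Q$ and has i.i.d. $N(0,\Sigma^\circ)$ rows.

In case (a), the first $m$ rows of $Q\mu$ have expected squared norm $m\|\mu\|_F^2/(n-r)=o_p(1)$. The completed rows have covariance $\Sigma+ww'-v\Gamma v'$, which is within $O(\epsilon)$ of $\Sigma$ in Frobenius norm. Since $m\epsilon^2\to0$, the claim follows.

In case (b), the $\chi^2$ divergence of the mixture over $Q$ from pure noise satisfies

$$1+\chi^2=\mathbb E_Q\exp\{{\rm tr}(\mu'Q\mu)\}\le\exp\Big\{\frac{r^2\|\mu\|^4}{2(n-r)}\Big\}=1+O_p(n\eta^4).$$

For the inequality, expand the trace in the singular vectors of $\mu$ and apply Hölder's inequality. Then use $\mathbb Ee^{tx}\le e^{t^2/(2k)}$ for a coordinate $x$ of a uniform unit vector in $\mathbb R^k$. This proves the claim in case (b).

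*Step 5: inversion.* In case (b), $w'\widetilde Y=\widetilde G_1$. On the event $\sigma_{\min}^2(\widehat G)>n$, we recover $\widehat G$ from $\widetilde G_1$ by replacing each singular value $x$ with $(x+\sqrt{x^2+4n})/2$. Equation (3) then recovers $X'\widehat U$. This operation commutes with rotations of $\widetilde Y$, and

$$X'X=(X'\widehat U)(X'\widehat U)'+\widehat E'\widehat E.\qquad\square$$

**Lemma 3 (Alignment).** *Let $Y_j=\Theta J_j+Z_j$ for $j=1,2,3$, where all columns of the $Z_j$ are i.i.d. $N(0,\Sigma)$. Suppose that $\sum_jJ_jJ_j'=I$, $\sigma_{\min}(J_j)\ge1/2$, and $\sigma_{\min}^2(\Theta)\gtrsim T$. For $j=2,3$, let $w_j$ be independent of $(Z_1,Z_j)$, with $\sin(w_j,\Theta)=o_p(1)$.*

*Then Step 4 of Procedure 1 gives $\widetilde Y\widetilde Y'\approx(\Theta+Z)(\Theta+Z)'$. This holds jointly with any previously generated variable that is independent of $(Z_1,Z_2,Z_3)$.*

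*Proof.* Put $C_j=J_1^{-1}J_j$, $\Theta_1=\Theta J_1$, and $\Lambda=(\Theta_1'\Theta_1)^{1/2}$. Then

$$\widetilde C_j-C_j=(w_j'Y_1)^{-1}\{w_j'(Z_j-Z_1C_j)+T^{1/8}\zeta_j\}.$$

By independence, $w_j'Z_1$ and $w_j'Z_j$ are $O_p(1)$. Hence all singular values of $w_j'Y_1\Lambda^{-1}$ tend to one in probability.

Condition on everything except $\zeta_2$ and $\zeta_3$. The two matrices $T^{-1/8}\Lambda(\widetilde C_j-C_j)$ are then independent and Gaussian, with mean $o_p(1)$ and covariance $I+o_p(1)$. Their dimension is fixed. At a cost $o(1)$ in total variation, we may therefore replace them by standard Gaussian matrices independent of all other variables.

Put $V=\widetilde C'(\widetilde C\widetilde C')^{-1/2}$, $\Pi=I-VV'$, $J=[J_1,J_2,J_3]$, and $C=[I,C_2,C_3]$. Given $V$, the output is now $\Theta JV$ plus a matrix with i.i.d. $N(0,\Sigma)$ columns. Since $\widetilde C\Pi=0$,

$$\|\Theta J\Pi\|=\|\Theta_1(C-\widetilde C)\Pi\|=O_p(T^{1/8}),\qquad\|J\Pi\|=O_p(T^{-3/8}).$$

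Take the polar decomposition $JV=RO$. Then $0\preceq R\preceq I$ and $R^2=I-J\Pi J'$, so

$$\|\Theta(I-R)\|\le\|\Theta(I-R^2)\|\le\|\Theta J\Pi\|\,\|J\Pi\|=O_p(T^{-1/4}).$$

The conditional mean is thus $\Theta O+o_p(1)$, which proves the lemma. □

**Lemma 4 (Pilots).** *Let $X=\sqrt n\,U(BH_0)'+E$ be a panel of length $n\le T$. Here $U$ is fixed with orthonormal columns, the singular values of $H_0$ lie in $[1/2,2]$, and the rows of $E$ are i.i.d. $N(0,\Sigma)$. Put $\varepsilon=\sqrt{\log N/n}$. There are estimators based on $S=X'X/n$ with the following properties w.h.p.*

*(i) Under Assumption 2, with $\Sigma$ known and $d=o(n\lambda)$, we have $\sin^2(\widehat B,B)\lesssim d/(n\lambda)$.*

*(ii) Under Assumption 1, with $\Sigma$ known and $\varepsilon\to0$, we have $\sin(\widehat B,B)\lesssim\varepsilon$.*

*(iii) Under Assumptions 1 and 3, with $D^2=o(\lambda)$ and $D\varepsilon\to0$, we have $\sin(\widehat B,B)\lesssim\varepsilon$ and $\|\widehat\Sigma-\Sigma\|\lesssim D\varepsilon$.*

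*Proof.* Put $C=BH_0H_0'B'$ and $\mathcal N=S-\Sigma-C$. Then

$$\mathcal N=n^{-1/2}(BH_0U'E+E'UH_0'B')+(E'E/n-\Sigma).$$

**(i)** We follow Vu and Lei (2013). Let $\widehat B$ maximize ${\rm tr}\{w'(S-\Sigma)w\}$ over $N\times r$ matrices $w$ with orthonormal columns and at most $s$ nonzero rows.

By a union bound, w.h.p. every principal submatrix of $\mathcal N$ of order at most $2s$ has norm at most a constant times

$$\sqrt{\lambda d/n}+\sqrt{d/n}+d/n\lesssim\sqrt{\lambda d/n}.$$

Let $\Xi$ be the projection onto the columns of $B$ minus $\widehat B\widehat B'$. It has rank at most $2r$ and at most $2s$ nonzero rows. Optimality of $\widehat B$ gives

$$\lambda\|\Xi\|_F^2\lesssim{\rm tr}(C\Xi)\le-{\rm tr}(\mathcal N\Xi)\lesssim\sqrt{\lambda d/n}\,\|\Xi\|_F,$$

which proves (i).

**(ii)** Write $C=B^*QB^{*\prime}$, where $Q$ and $Q^{-1}$ are bounded. Gaussian tail bounds and a union bound give $\|\mathcal N\|_{\max}\lesssim\varepsilon$ w.h.p. Put $\widehat C=S-\Sigma$. The rest of this part uses only $\|\widehat C-C\|_{\max}\lesssim\varepsilon$.

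*Anchors.* Let $c_0=1/(2rM^3)$ and $k\le r$. Delete any set of at most $c_0N_k$ rows from the first $k$ columns of $B^*$. The Gram matrix of what remains is at least $(2M)^{-1}{\rm diag}(N_1,\dots,N_k)$.

By the Cauchy–Binet formula, its determinant is the sum of the squared $k\times k$ minors. At most $N_1\cdots N_k$ of these minors are nonzero. One of them therefore has absolute value at least $(2M)^{-k/2}$. We call its row set an *anchor*. Since the entries are bounded, the corresponding submatrix has a bounded inverse.

*The estimator.* For each set $\mathcal I$ of $r$ indices and each $r\times r$ matrix $A$ with entries in $\varepsilon\mathbb Z\cap[-c_1,c_1]$, form $\widehat C_{\cdot\mathcal I}A$. Set its entries of modulus at most $c_2\varepsilon$ to zero. Accept this candidate $\widehat B$ if its columns have $\bar n_k\ge1$ nonzero entries and

$$\widehat B'\widehat B\succeq(2M)^{-1}{\rm diag}(\bar n_1,\dots,\bar n_r). \tag{B.5}$$

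Return the first accepted candidate. There are polynomially many candidates for fixed $r$.

*Some candidate is accepted.* Take an anchor $\mathcal I$ for all $r$ columns, and let $A$ be the grid point nearest to $(QB_{\mathcal I}^{*\prime})^{-1}$. This is admissible if $c_1$ is large. Then $\widehat C_{\cdot\mathcal I}A=B^*+O(\varepsilon)$ entrywise. If $c_2$ is large, thresholding leaves the support inside that of $B^*$. Hence

$$\|(\widehat B-B^*){\rm diag}(N_k)^{-1/2}\|\lesssim\varepsilon,$$

and (B.5) holds.

*Every accepted candidate is accurate.* Take a column $\widehat b$ with $\bar n$ nonzero entries. By construction, $\widehat b=\sum_lx_lb_l^*+O(\varepsilon)$ entrywise for some coefficients $x_l$, where the $b_l^*$ are the columns of $B^*$.

Let $k$ be the largest index with $\bar n+\sum_{l>k}N_l\le c_0N_k$, and let $k=0$ if there is none. Downward induction from $l=r$ gives $\sum_{l>k}N_l\lesssim\bar n$. Let $\mathcal J$ be the union of the supports of $\widehat b$ and of the $b_l^*$ with $l>k$.

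Outside $\mathcal J$, the vector $\sum_{l\le k}x_lb_l^*$ is $O(\varepsilon)$ entrywise. If $k\ge1$, there is an anchor for the first $k$ columns outside $\mathcal J$, so $x_l=O(\varepsilon)$ for $l\le k$. Thus $\widehat b-\sum_{l>k}x_lb_l^*$ is $O(\varepsilon)$ entrywise and vanishes outside $\mathcal J$.

It follows that $\widehat b$ is within $O(\varepsilon\sqrt{\bar n})$ of the column space of $B$. Together with (B.5), this proves (ii).

**(iii)** Call $i$ and $j$ *linked* if $|\sigma_{ij}|>T^{-1/2}$. Each index is linked to at most $D$ indices, including itself. For unlinked pairs, $S_{ij}=C_{ij}+O(\varepsilon)$.

Put $K=\lceil7rD\rceil$. Search for disjoint sets $\mathcal I_1,\dots,\mathcal I_K,\mathcal J_1,\dots,\mathcal J_K$, each of $r$ indices, such that

$$|\det S_{\mathcal I_a\mathcal J_b}|\ge c_3\quad\text{for all }a,b.$$

Such a family exists if $c_3>0$ is small. To see this, choose anchors one at a time, avoiding all indices linked to earlier ones. This excludes only $O(D^2)=o(N_r)$ rows.

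Take any family that passes the search, and fix $(i,j)$. Call $(a,b)$ *clean* if there is no link between $\mathcal I_a$ and $\mathcal J_b$, between $i$ and $\mathcal J_b$, or between $\mathcal I_a$ and $j$. At most $(r+2)DK<K^2/2$ pairs are not clean. For a clean pair,

$$S_{i\mathcal J_b}S_{\mathcal I_a\mathcal J_b}^{-1}S_{\mathcal I_aj}=C_{i\mathcal J_b}C_{\mathcal I_a\mathcal J_b}^{-1}C_{\mathcal I_aj}+O(\varepsilon)=C_{ij}+O(\varepsilon),$$

because the inverses are bounded and $C$ has rank $r$.

Let $\widehat C_{ij}$ be the median of the left-hand side over all $(a,b)$, and symmetrize $\widehat C$. Then $\|\widehat C-C\|_{\max}\lesssim\varepsilon$, so the construction in (ii) gives $\widehat B$.

Finally, $\|S-\widehat C-\Sigma\|_{\max}\le c_4\varepsilon$ for a constant $c_4$. As in Bickel and Levina (2008), obtain $\widehat\Sigma$ by hard thresholding $S-\widehat C$ at $2c_4\varepsilon$. Then $|\widehat\sigma_{ij}-\sigma_{ij}|\lesssim\min(|\sigma_{ij}|,\varepsilon)$. Since $\varepsilon\ge T^{-1/2}$, Assumption 3 bounds every row sum of these errors by $O(D\varepsilon)$. The matrix $\widehat\Sigma-\Sigma$ is symmetric, so the same bound holds for its spectral norm. □
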